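# Exact Limits on Blending Proxy Metrics from Second Moments Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chou (2026) decides A/B tests by blending proxy metrics with a north star, using weights derived from the covariance of jointly Gaussian treatment effects. How much can any method achieve when only the second moments of the effects are known? Keeping Gaussian sampling error, I find the exact minimax regret among all launch rules with a given significance level at the null of no effect on any metric. The unique minimax rule is Chou's blend with a different penalty, and it ignores the proxies entirely beyond an explicit, finite sample size. The worst-case regret of Chou's closed-form blend is at most twice the minimax value, and I give the sharp factor for every one-sided level up to one half. Lastly, I require effects on the north star to be exactly Gaussian and characterize the covariance matrices under which the proxies can still add nothing to unconstrained returns. With $n$ units per arm and uncorrelated sampling errors, the largest squared correlation of such a useless proxy with the north star is $1-\Theta(n^{-3/2})$.

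## 1 Introduction

Experimenters often measure a noisy north star metric together with more sensitive proxies. Chou [5] proposes launching a treatment when a weighted sum of the estimated effects is significant, with weights

$$\tilde A\propto\big(\Sigma+(1+z^2)\,2\Omega/n\big)^{-1}\Gamma. \tag{1}$$

Here $\Sigma$ is the covariance of true effects across experiments, $\Gamma$ is its north star column, $2\Omega/n$ is the sampling covariance, and $z$ is the critical value.

Past experiments enter (1) only through second moments. Its optimality, however, rests on joint normality, and its robustness is checked in [5] by simulating one $t$-distribution. This leaves three questions:

1. What is the best guarantee that second moments support, and when does attaining it require the proxies?
2. By how much can any rule, linear or not, improve on the guarantee of (1)?
3. If effects on the north star really are Gaussian, must a highly correlated proxy be useful?

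In this paper, I answer each question exactly. I keep the sampling model of [5] and measure regret against launching precisely the beneficial treatments.

Proposition 1 finds the minimax rule among all rules with the same significance level as (1). It replaces $1+z^2$ by the solution of a scalar equation. This penalty, and with it the weight on every proxy, is exactly zero beyond a finite sample size. With $z=0$ and uncorrelated sampling errors, the cutoff is reached when the standard error of the north star falls to about $1.33$ times the standard deviation of its true effects left unexplained by the proxies.

Proposition 2 finds the largest factor by which (1) can be improved, over all dimensions, sample sizes and moment matrices. The factor is $2$ at $z=0$, never exceeds $2$ for $z\ge0$, and is numerically $1.40$ at the 5% level. At $z=0$, both propositions also hold with effects restricted to have mean zero. For $z>0$, exactness uses an unrestricted mean, and I bound the effect of restricting it.

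Proposition 3 fixes a Gaussian north star, zero means and the entire covariance matrix. It shows that an optimal transport problem determines whether the proxies can be worthless even to an experimenter who knows the joint distribution and may use any rule. Correlation arbitrarily close to one does not exclude this in a large experiment.

## 2 Related Literature

This paper belongs to the literature on building decision metrics from past experiments [4, 5, 13] and judging them by their returns [3]. Ma and Zhao [10] show that high predictive accuracy need not make a surrogate good at selecting the best candidate. Proposition 3 concerns the best possible use of a proxy alongside a direct measurement, and gives an exact threshold.

The closest technical work is on minimax regret treatment choice. The scalar Gaussian problem is solved in [11, 12]. Yata [14], adapting the hardest-subproblem method of Donoho [6], finds minimax rules over convex, symmetric parameter sets. At $z=0$, the value and rule in Proposition 1 are those of his problem for the ellipsoid $x^\top\Sigma^{-1}x\le1$. Effects here are not confined to that ellipsoid: they can be unbounded, and $\mathbb E[X^\top\Sigma^{-1}X]$ equals the number of metrics. The new content is that the same value is attainable under a moment restriction alone, and that this extends to every $z\ge0$.

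Ishihara and Kitagawa [8] express the worst-case regret of a linear rule through its standard error and maximal bias. They also show that a minimax-MSE rule is within a constant factor of the best linear rule. Lemma 1 replaces maximal bias by root-mean-square bias, and Proposition 2 gives sharp constants for (1) against all rules. Robust Bayes treatment choice with a different class of priors is studied in [1], and numerical methods for moment classes in [7].

I borrow two further ideas. Armstrong, Kolesár and Plagborg-Møller [2] use concavity in the squared bias to remove normality from empirical Bayes confidence intervals. Kolotilin, Corrao and Wolitzky [9] connect signals that pool pairs of states with optimal transport.

## 3 Methodology

### 3.1 Framework and Notation

An experiment has true effects $X=(P,Y)$, where $P\in\mathbb R^m$ holds the proxies and $Y=e^\top X$ is the north star. The experimenter observes

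$$\widehat X\mid X\sim\mathcal N(X,\Omega_n),\qquad \Omega_n:=2\Omega/n.$$

Let $\Pi$ be the set of laws of $X$ with $\mathbb E[XX^\top]=\Sigma$. The matrices $\Sigma$ and $\Omega$ are known and positive-definite. Write $\Gamma=\Sigma e$, $\sigma_Y^2=e^\top\Sigma e$, $\omega_Y=e^\top\Omega e$, $s^2=2\omega_Y/n$ and $\|x\|^2=x^\top\Omega_n^{-1}x$.

To measure proxy quality, put $d=(\beta,1):=\Omega e/\omega_Y$ and $D:=P-\beta Y$. The sampling errors of $\widehat D:=\widehat P-\beta\widehat Y$ and $\widehat Y$ are independent. Define

$$r^2:=\min_\gamma\mathbb E(Y-\gamma^\top D)^2=\min_{w^\top d=1}w^\top\Sigma w=\frac1{d^\top\Sigma^{-1}d}.$$

With zero means and $\beta=0$, this is $\sigma_Y^2(1-\rho^2)$, where $\rho$ is the multiple correlation of $Y$ with $P$.

A *rule* $\delta$ is any measurable map from $\widehat X$ to a launch probability. Fix $z\ge0$ and $\alpha=\Phi(-z)$. A rule has *level* $\alpha$ if it launches with probability at most $\alpha$ when $X=0$. Every blend

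$$\delta_A:=\mathbf 1\Big\{A^\top\widehat X>z\sqrt{A^\top\Omega_nA}\Big\},\qquad A\ne0,$$

has this level. I do not restrict the signs of the weights.

The returns to a rule under a law $\pi$ are $R(\delta,\pi)=\mathbb E_\pi[Y\delta(\widehat X)]$. Its regret, its worst-case regret and the minimax regret are

$$L(\delta,\pi):=\mathbb E_\pi[Y^+]-R(\delta,\pi),\qquad W(\delta):=\sup_{\pi\in\Pi}L(\delta,\pi),\qquad V:=\inf_{\delta\text{ of level }\alpha}W(\delta).$$

This benchmark differs from that of the $O(n^{-4})$ bound in [5], which compares two blends under one Gaussian law.

The lower bounds use the following observation:

$$S:=\mathbb E_\pi[XX^\top]\preceq\Sigma\quad\Longrightarrow\quad W(\delta)\ge L(\delta,\pi). \tag{2}$$

Indeed, the mixture $(1-\varepsilon)\pi+\varepsilon\,\mathcal N\big(0,(\Sigma-(1-\varepsilon)S)/\varepsilon\big)$ belongs to $\Pi$ and has regret at least $(1-\varepsilon)L(\delta,\pi)$. It has mean zero if $\pi$ does. In particular, (2) applies to a point mass anywhere in

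$$\mathcal E:=\{x=(p,y):x^\top\Sigma^{-1}x\le1\}.$$

Lastly, define

$$G(t):=\Phi(z-t),\qquad M(t):=\frac{G(t)}{\phi(t-z)},\qquad B(t):=M(t)-t,\qquad h(b):=\max_{t\in\mathbb R}\,(t+b)G(t).$$

The Mills ratio satisfies $M'(t)=(t-z)M(t)-1<0$, so $B$ decreases from $+\infty$ to $-\infty$. The derivative of $(t+b)G(t)$ in $t$ is $\phi(t-z)(B(t)-b)$. Hence the maximum defining $h(b)$ is attained where $B(t)=b$, and $h'(b)=G(t)$ at that point.

Let $t_z>0$ be the root of $B$, and let $c_z:=h(0)=t_zG(t_z)$. Numerically, $(t_z,c_z)\approx(0.752,0.170)$ at $z=0$ and $(1.461,0.837)$ at $z=1.645$.

### 3.2 Choosing Minimax Blending Weights

The first step shows that occasional large prediction errors cannot raise the regret of a blend above the bound for constant errors with the same mean square.

**Lemma 1.** *For $A\ne0$, let $a:=\sqrt{A^\top\Omega_nA}$ and $b:=\sqrt{(e-A)^\top\Sigma(e-A)}$. Then $W(\delta_A)\le a\,h(b/a)$.*

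*Proof.* Put $T=A^\top X/a$ and $U=(e-A)^\top X/a$. Then $Y=a(T+U)$ and $\mathbb EU^2=b^2/a^2$. Given $X$, the launch probability is $\Phi(T-z)$.

If $Y\ge0$, the conditional regret is $a(T+U)G(T)$. If $Y<0$, it is $a(-T-U)\Phi(T-z)$, which is at most $a(-T-U)G(-T)$ because $z\ge0$. In both cases it is at most $a\,h(|U|)$. By Jensen's inequality, it suffices to show that $v\mapsto h(\sqrt v)$ is concave.

For $v>0$, the derivative of this function is $G(t)/(2B(t))$, where $t=B^{-1}(\sqrt v)<t_z$ decreases in $v$. So it suffices to show that $G/B$ increases on $t<t_z$. Differentiating,

$$\Big(\frac GB\Big)'(t)=\frac{\phi(t-z)}{B(t)^2}\,\big(t-M(t)M'(t)\big).$$

For $t\ge0$, this is positive because $M'<0$. For $t<0$, we have $M(t)>M(z)=\sqrt{\pi/2}>1$. Hence $M'(t)=(t-z)M(t)-1<t<0$, which gives $M(t)M'(t)<t$. ∎

For $\lambda\ge0$, define

$$A(\lambda):=(\Sigma+\lambda\Omega_n)^{-1}\Gamma,\qquad \tau(\lambda):=\sqrt{\frac{A(\lambda)^\top\Omega_nA(\lambda)}{A(\lambda)^\top\Omega_n\Sigma^{-1}\Omega_nA(\lambda)}}.$$

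Thus $A(0)=e$ uses only the north star, and $A(1+z^2)$ is (1). Define the *cutoff*

$$n_c:=\frac{2\omega_Y\,t_z^2}{r^2}.$$

**Proposition 1.** *For all $m\ge1$, $n>0$, $z\ge0$ and positive-definite $\Sigma,\Omega$,*

$$V=\max_{x=(p,y)\in\mathcal E}\;y\,\Phi(z-\|x\|).$$

*The minimax rule of level $\alpha$ is unique up to null sets and equals $\delta_{A(\lambda^*)}$, where:*

1. *If $n\ge n_c$, then $\lambda^*=0$ and $V=c_zs$.*
2. *If $n<n_c$, then $\lambda^*$ is any positive solution of $\lambda=\tau(\lambda)B(\tau(\lambda))$, and one exists. Some proxy receives nonzero weight unless $\Gamma$ is proportional to $d$.*

*At $z=0$, the same conclusions hold if the level constraint is dropped, if $\Pi$ is restricted to zero-mean laws, or both.*

*Proof.* With $a$ and $b$ as in Lemma 1, I first find $A$ and $t>0$ such that $x^*=(p^*,y^*):=t\,\Omega_nA/a$ satisfies

$$x^*\in\mathcal E,\qquad y^*=at+b,\qquad b/a=B(t). \tag{3}$$

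Note that $\|x^*\|=t$.

If $n\ge n_c$, take $A=e$ and $t=t_z$. Then $a=s$, $b=0$ and $x^*=t_zs\,d$. Since $x^{*\top}\Sigma^{-1}x^*=n_c/n\le1$, (3) holds.

Next, consider any $n$ and $\lambda>0$, and take $A=A(\lambda)$ and $t=\tau(\lambda)$. The identity $\Sigma(e-A)=\lambda\Omega_nA$ gives $b=\lambda a/t$ and $x^*=\Sigma(e-A)/b$. Therefore

$$x^{*\top}\Sigma^{-1}x^*=1,\qquad y^*=A^\top x^*+(e-A)^\top x^*=at+b,\qquad b/a=\lambda/t. \tag{4}$$

So (3) holds whenever $\lambda=\tau(\lambda)B(\tau(\lambda))$. The right-hand side is continuous and at most $M(0)^2/4$, since $tB(t)\le t(M(0)-t)$ for $t>0$. If $n<n_c$, it is positive at $\lambda=0$, because $\tau(0)=r/s<t_z$. A positive solution then exists by the intermediate value theorem.

*Upper bound.* Lemma 1 and (3) give

$$W(\delta_A)\le a\,h(b/a)=(at+b)G(t)=y^*G(\|x^*\|).$$

*Lower bound.* Take $x\in\mathcal E$ with $y>0$. By the Neyman–Pearson lemma, a rule of level $\alpha$ fails to launch at $X=x$ with probability at least $G(\|x\|)$. By (2), its worst-case regret is at least $yG(\|x\|)$. This proves the formula for $V$ and the optimality of $\delta_A$.

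*Uniqueness.* Any minimax rule must be a most powerful test of $0$ against $x^*$. That test is $\delta_A$ almost everywhere. If $A(\lambda^*)=ce$ with $\lambda^*>0$, then $(1-c)\Gamma=c\lambda^*s^2d\ne0$, so $\Gamma$ is proportional to $d$.

*The case $z=0$.* Apply (2) to the zero-mean law with equal mass on $\pm x^*$. The regret of any rule is $y^*$ times its average error probability in testing $x^*$ against $-x^*$. This probability is at least $\Phi(-t)$, with equality only for the likelihood ratio test $\delta_A$. ∎

The form of (1) thus survives without normality: no nonlinear or randomized rule improves on the best blend. The penalty changes substantially. At $z=0$, the Gaussian penalty is $1$, whereas $\lambda^*\le M(0)^2/4=\pi/8$. From $n_c$ onward, any rule of level $\alpha$ that uses the proxies has a strictly worse guarantee than the north star alone.

For $z>0$, knowing that effects have mean zero may help, but only by a limited factor. Let $V_0$ be the minimax regret over zero-mean laws in $\Pi$, and let $\zeta:=x^{*\top}\Sigma^{-1}x^*=\min\{1,n_c/n\}$. Put mass $1/(1+\zeta)$ on $x^*$ and the rest on $-x^*/\zeta$. This law has mean zero and second moment $x^*x^{*\top}/\zeta\preceq\Sigma$. Counting only the regret at $x^*$ gives

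$$\frac{V}{1+\min\{1,n_c/n\}}\le V_0\le V. \tag{5}$$

### 3.3 Implications for the Gaussian Weights

I now measure how far (1) can be from optimal. Let $\lambda_0=1+z^2$ and $\tilde A=A(\lambda_0)$. For $\tau>0$, define

$$\theta:=\frac{\tau^2}{\tau^2+\lambda_0},\qquad k(\tau):=\max_{0\le t\le\tau}tG(t),\qquad C(z):=\sup_{\tau>0}\frac{\theta\,h(\lambda_0/\tau)}{k(\tau)}.$$

In [5], the closed form is recommended when its weights are positive and it passes a sample-size check, which is equivalent to $\tilde A^\top\Sigma\tilde A\ge(z^2-1)\tilde A^\top\Omega_n\tilde A$.

**Proposition 2.** *For every $z\ge0$,*

$$\sup_{m,n,\Sigma,\Omega}\frac{W(\delta_{\tilde A})}{V}=C(z)\le2,$$

*and $C(0)=2$. The supremum is unchanged if there is one proxy, both weights are positive, and the sample-size check is passed. At $z=0$, it is also unchanged if $\Pi$ is restricted to zero-mean laws.*

*Proof.* Apply (4) with $\lambda=\lambda_0$ and $\tau=\tau(\lambda_0)$. It gives a point of $\mathcal E$ with norm $\tau$ and last coordinate $a(\tau+\lambda_0/\tau)=a\tau/\theta$. Scaling this point towards zero in Proposition 1 gives $V\ge a\,k(\tau)/\theta$. Lemma 1 gives $W(\delta_{\tilde A})\le a\,h(\lambda_0/\tau)$. Hence the ratio is at most $C(z)$.

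For sharpness, fix any $\tau>0$. Take $m=1$, $\Omega_n=I$, $K=\varepsilon^{-2}$ and

$$\Sigma=\begin{bmatrix}K^2&\varepsilon K^2\\ \varepsilon K^2&\varepsilon^2K^2+\tau^2\end{bmatrix},\qquad\text{so that}\quad \mathcal E=\Big\{\frac{p^2}{K^2}+\frac{(y-\varepsilon p)^2}{\tau^2}\le1\Big\}.$$

With $\Delta=(K^2+\lambda_0)(\tau^2+\lambda_0)+\lambda_0\varepsilon^2K^2$, the weights are

$$\tilde A_P=\frac{\lambda_0\varepsilon K^2}{\Delta},\qquad \tilde A_Y=1-\frac{\lambda_0(K^2+\lambda_0)}{\Delta}.$$

Both are positive. As $\varepsilon\downarrow0$, we have $\tilde A_P/\varepsilon\to1-\theta$, $\tilde A_Y\to\theta$ and $a\to\theta$. Also $\tilde A^\top\Sigma\tilde A\ge(\tilde A_P+\varepsilon\tilde A_Y)^2K^2\to\infty$, so the check is eventually passed.

Fix $t\in\mathbb R$ and $0<u<\tau$. Set $y=\theta t+(1-\theta)u$ and $p=(y-u)/\varepsilon$. The point $x=(p,y)$ lies in $\mathcal E$ for small $\varepsilon$, and $\tilde A^\top x/a\to t$. By (2), $\liminf W(\delta_{\tilde A})\ge yG(t)$. Letting $u\uparrow\tau$ and maximizing over $t$ gives

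$$\liminf_{\varepsilon\downarrow0}W(\delta_{\tilde A})\ge\theta\,h(\lambda_0/\tau).$$

The point $x^*$ in (3) has $\|x^*\|\le t_z$, because $B(\|x^*\|)\ge0$. Hence $|p^*|\le t_z$ and $0<y^*\le\tau+\varepsilon t_z$. It follows that

$$V\le y^*G(y^*)\le k(\tau+\varepsilon t_z)\to k(\tau).$$

Taking the supremum over $\tau$ proves sharpness.

At $z=0$, a blend has the same regret at $x$ and $-x$. Symmetrizing a law therefore preserves its regret, so restricting to zero means changes neither $W(\delta_{\tilde A})$ nor, by Proposition 1, $V$. The scalar facts $C(z)\le2$ and $C(0)=2$ are proved in the Appendix. ∎

Evaluating the formula numerically gives $C(1.645)\approx1.40$, attained near $\tau=3.2$. Since this $\tau$ exceeds $t_z$, the north star alone is minimax in the corresponding example. Its worst-case regret scales as $n^{-1/2}$, so using (1) there costs about as much, in the worst case, as discarding half of the sample.

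### 3.4 Implications for a Gaussian North Star

The laws used in (2) combine a few atoms with rare outliers. One might hope that a well-behaved north star restores the value of a correlated proxy. To test this, let $\Pi_G$ consist of the zero-mean laws in $\Pi$ under which $Y\sim\mathcal N(0,\sigma_Y^2)$.

Call the proxies *useless* under $\pi$ if $\mathbf 1\{\widehat Y>0\}$ maximizes $R(\delta,\pi)$ over all rules, with no level constraint. In that case no blend earns more at any critical value, and neither does a rule built from full knowledge of $\pi$.

Let $\psi(y):=y\exp(-y^2/2s^2)$. Let $\nu$ be the finite measure on $(0,\infty)$ whose density is $\psi$ times the density of $\mathcal N(0,\sigma_Y^2)$. Define

$$J_n:=\min_\mu\int\frac{(y+y')^2}{\psi(y)+\psi(y')}\,\mu(dy,dy'),$$

where $\mu$ ranges over measures on $(0,\infty)^2$ with both marginals equal to $\nu$. The minimum exists because this set is weakly compact and the cost is continuous and nonnegative. Lastly, let $\kappa:=\sqrt{1+\sigma_Y^2/s^2}$, the population version of the north star's "SE-ratio" in [5].

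**Proposition 3.** *For all $m\ge1$, $n>0$ and positive-definite $\Sigma,\Omega$, the proxies are useless under some law in $\Pi_G$ if and only if $r^2\ge J_n$. Moreover,*

$$\frac{(2-\kappa^{-2})^{3/2}}{\kappa^3}\le\frac{J_n}{\sigma_Y^2}\le\frac{5.5}{\kappa^3}.$$

*Proof.* *Step 1: the proxies are useless if and only if $\mathbb E[\psi(Y)\mid D]=0$.* Let $g$ be the Gaussian density of $\widehat D-D$. Write a rule as a function of $(\widehat D,\widehat Y)=(w,v)$. Its returns are $\int\delta F$, where

$$F(w,v)=s^{-1}\phi(v/s)\;\mathbb E\big[\psi(Y)\exp(vY/s^2)\,g(w-D)\big]$$

is continuous and integrable. So the proxies are useless exactly when $vF(w,v)\ge0$ everywhere.

This condition forces $F(w,0)=0$ for all $w$. The Fourier transform of $g$ has no zeros, so $\mathbb E[\psi(Y)\exp(i\xi^\top D)]=0$ for all $\xi$. Hence $\mathbb E[\psi(Y)\mid D]=0$.

Conversely, if this conditional mean vanishes, $\exp(vY/s^2)$ may be replaced by $\exp(vY/s^2)-1$ in $F$. The claim follows because $v\,\psi(y)(\exp(vy/s^2)-1)\ge0$ for all $v$ and $y$.

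*Step 2: necessity.* I will use the elementary identity

$$\min_{q\in\mathbb R}\Big\{\frac{(y-q)^2}{\psi(y)}+\frac{(y'+q)^2}{\psi(y')}\Big\}=\frac{(y+y')^2}{\psi(y)+\psi(y')},\qquad y,y'>0. \tag{6}$$

Suppose the proxies are useless. Define conditional measures on $(0,\infty)$ by

$$\nu_\pm^D(\cdot)=\mathbb E\big[\psi(|Y|)\mathbf 1\{\pm Y\in\cdot\}\mid D\big].$$

By Step 1, they almost surely have the same total mass $c(D)>0$. Put $\mu^D=\nu_+^D\otimes\nu_-^D/c(D)$. Since $Y$ is symmetric, both marginals of $\mathbb E\mu^D$ equal $\nu$. For $Q=\gamma^\top D$,

$$\mathbb E(Y-Q)^2=\mathbb E\int\Big\{\frac{(y-Q)^2}{\psi(y)}+\frac{(y'+Q)^2}{\psi(y')}\Big\}\,d\mu^D\ge J_n$$

by (6). Minimizing over $\gamma$ gives $r^2\ge J_n$.

*Step 3: sufficiency.* Let $\mu$ attain $J_n$. Construct a label $\Lambda=(y,y')$ jointly with $Y$ by giving mass $\mu(dy,dy')/\psi(y)$ to $Y=y$ and mass $\mu(dy,dy')/\psi(y')$ to $Y=-y'$. The marginal constraints make this a probability law with $Y\sim\mathcal N(0,\sigma_Y^2)$. By construction, $\mathbb E[\psi(Y)\mid\Lambda]=0$.

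Let $H=\mathbb E[Y\mid\Lambda]$. By (6), $\mathbb E(Y-H)^2=J_n$. Thus $\mathbb EH=0$ and $\mathbb EH^2=\mathbb E[HY]=\sigma_Y^2-J_n$.

Let $\Sigma_D$ and $\Gamma_D$ be the values of $\mathbb E[DD^\top]$ and $\mathbb E[DY]$ prescribed by $\Sigma$. If $r^2\ge J_n$, then

$$\Gamma_D^\top\Sigma_D^{-1}\Gamma_D=\sigma_Y^2-r^2\le\mathbb EH^2.$$

So $\Sigma_D-\Gamma_D\Gamma_D^\top/\mathbb EH^2$ is positive-semidefinite. Draw a centered Gaussian $Z$ with this covariance, independently of $(\Lambda,Y)$, and set

$$D=\frac{\Gamma_DH}{\mathbb EH^2}+Z,\qquad P=D+\beta Y.$$

If $\mathbb EH^2=0$, then $\Gamma_D=0$ and both fractions are read as zero. The resulting law belongs to $\Pi_G$ and satisfies $\mathbb E[\psi(Y)\mid D]=0$. By Step 1, its proxies are useless.

*Step 4: lower bound on $J_n$.* The variable $H$ of Step 3 satisfies $\mathbb E[H\psi(Y)]=0$. By Cauchy–Schwarz,

$$\big(\mathbb E[Y\psi(Y)]\big)^2=\big(\mathbb E[(Y-H)\psi(Y)]\big)^2\le J_n\,\mathbb E[\psi(Y)^2].$$

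Gaussian integration gives $\mathbb E[Y\psi(Y)]=\sigma_Y^2\kappa^{-3}$ and $\mathbb E[\psi(Y)^2]=\sigma_Y^2(2\kappa^2-1)^{-3/2}$. The bound follows.

*Step 5: upper bound on $J_n$.* Let $\ell=\sigma_Y/\kappa$ and $q(u)=\sqrt{2\log(1/u)}$. Under the substitution $y=\ell q(u)$, the measure $\nu$ becomes $\ell^2/(\sigma_Y\sqrt{2\pi})$ times Lebesgue measure on $(0,1)$. Since $\ell\le s$, we have $\psi(y)\ge\ell j(u)$, where $j(u):=uq(u)$.

Couple $u$ with $u'=u+\tfrac12\pmod1$. The function $j$ vanishes at $0$ and $1$, and it is concave because $j'=q-1/q$ decreases. Therefore $j(u)+j(u+\tfrac12)$ is concave on $[0,\tfrac12]$ and equals $j(\tfrac12)$ at both ends. This gives

$$j(u)+j(u')\ge j(\tfrac12)=\sqrt{(\log2)/2}.$$

Also $\int_0^1(q(u)+q(u'))^2du\le4\int_0^1q(u)^2du=8$. Hence

$$J_n\le\frac{8\,\ell^3}{\sigma_Y\sqrt{2\pi}\sqrt{(\log2)/2}}=\frac{8}{\sqrt{\pi\log2}}\cdot\frac{\sigma_Y^2}{\kappa^3}<\frac{5.5\,\sigma_Y^2}{\kappa^3}.\qquad∎$$

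The rule $\mathbf 1\{\widehat Y>0\}$ has the same returns under every law in $\Pi_G$. Once $r^2\ge J_n$, therefore, no rule can guarantee any improvement on it. For fixed $\Sigma$ and $\Omega$, this holds at all sufficiently large $n$. The law that makes the proxies useless depends on $n$.

With uncorrelated sampling errors, the largest squared correlation of a useless proxy with the north star is exactly

$$1-J_n/\sigma_Y^2=1-\Theta(n^{-3/2}),$$

holding $\sigma_Y$ and $\omega_Y$ fixed.

The jointly Gaussian model values such a proxy very differently. There, a proxy with negligible sampling error raises the posterior precision of $Y$ from $\sigma_Y^{-2}+s^{-2}$ to $r^{-2}+s^{-2}$. This is equivalent to multiplying the sample size by

$$1+\frac{\rho^2}{(1-\rho^2)(\kappa^2-1)}.$$

At $1-\rho^2=5.5/\kappa^3$, the multiplier grows like $\sqrt n$. Under the law in Step 3, which has the same means, covariance and north star distribution, the multiplier is exactly one.

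## 4 Numerical Illustration

These limits bind at ordinary parameter values. The baseline simulation in [5] uses

$$\Sigma=\begin{bmatrix}1&0.08\\0.08&0.01\end{bmatrix},\qquad \Omega=\begin{bmatrix}25&8\\8&16\end{bmatrix},$$

with $n$ between $1{,}000$ and $20{,}000$. Here $d=(0.5,1)$, $r^{-2}=256.25$, $n_c=8200\,t_z^2$ and $\kappa^2=1+n/3200$.

| Conclusion | Holds for all $n$ above about |
|---|---|
| The north star alone is uniquely minimax at $z=0$ | 4,640 |
| The north star alone is uniquely minimax at the 5% level, with unrestricted mean | 17,500 |
| The proxy can be useless with zero means and a Gaussian north star (sufficient bound) | 15,500 |

All three thresholds lie inside the simulated range. At $n=20{,}000$ and the 5% level, formula (1) still assigns the proxy a normalized weight of about $0.11$, while its minimax weight is zero.

## 5 Conclusion

Given only the second moments of treatment effects and Gaussian sampling error, a penalized blend is exactly minimax, and its use of the proxies ends at a finite sample size. The worst-case regret of the Gaussian closed form can be improved by the sharp factor $C(z)\le2$ and no more. Even a Gaussian north star does not make high correlation sufficient for a proxy to be useful. Gains in large experiments therefore require evidence beyond the covariance. Step 1 of the proof of Proposition 3 identifies what is needed: the adjusted proxies $D$ must predict $\psi(Y)$, which concentrates on effects within a few standard errors of zero.

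Two problems remain open. For $z>0$ with zero means, (5) determines the minimax regret within a factor of two, and to first order as $n\to\infty$, but not exactly. I also do not know a closed form for $J_n$, although the bounds in Proposition 3 differ by less than a factor of two for large $n$.

## References

1. Aradillas Fernández, A., Montiel Olea, J.L., Qiu, C., Stoye, J., Tinda, S.: Robust Bayes treatment choice with partial identification. arXiv:2408.11621 (2024)
2. Armstrong, T.B., Kolesár, M., Plagborg-Møller, M.: Robust empirical Bayes confidence intervals. Econometrica 90(6) (2022)
3. Azevedo, E.M., Deng, A., Montiel Olea, J.L., Rao, J., Weyl, E.G.: A/B testing with fat tails. Journal of Political Economy 128(12) (2020)
4. Bibaut, A., Chou, W., Ejdemyr, S., Kallus, N.: Learning the covariance of treatment effects across many weak experiments. In: KDD (2024)
5. Chou, W.: Blending proxy metrics with a north star. arXiv:2606.21745 (2026)
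6. Donoho, D.L.: Statistical estimation and optimal recovery. Annals of Statistics 22(1) (1994)
7. Fandom Noubiap, R., Seidel, W.: An algorithm for calculating Γ-minimax decision rules under generalized moment conditions. Annals of Statistics 29(4) (2001)
8. Ishihara, T., Kitagawa, T.: Evidence aggregation for treatment choice. arXiv:2108.06473 (2021, revised 2026)
9. Kolotilin, A., Corrao, R., Wolitzky, A.: Persuasion and matching: Optimal productive transport. Journal of Political Economy (2025)
10. Ma, S., Zhao, W.: When may a model replace the experiment? Audits, licenses, and the price of trust in surrogate-driven design. arXiv:2608.01378 (2026)
11. Stoye, J.: Minimax regret treatment choice with covariates or with limited validity of experiments. Journal of Econometrics 166(1) (2012)
12. Tetenov, A.: Statistical treatment choice based on asymmetric minimax regret criteria. Journal of Econometrics 166(1) (2012)
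13. Tripuraneni, N., Richardson, L., D'Amour, A., Soriano, J., Yadlowsky, S.: Choosing a proxy metric from past experiments. In: KDD (2024)
14. Yata, K.: Optimal decision rules under partial identification. arXiv:2111.04926 (2021)

## Appendix: $C(z)$ is at Most 2, with Equality at $z=0$

Fix $\tau>0$ and write $k=k(\tau)$. For $t\in\mathbb R$, let $y=\theta t+(1-\theta)\tau$, so that $\theta h(\lambda_0/\tau)=\max_t yG(t)$. It suffices to show that $yG(t)\le2k$ whenever $y>0$.

*Case 1: $t\ge\tau$.* Here

$$yG(t)\le\theta\,tG(t)+(1-\theta)\tau G(\tau)\le\theta c_z+k.$$

If $\tau\ge t_z$, then $c_z=k$ and the claim follows. Suppose $\tau<t_z$. Since $M(z+1)<1$, we have $t_z<z+1\le2\sqrt{\lambda_0}$. Therefore

$$\theta c_z=\tau G(t_z)\,\frac{\tau t_z}{\tau^2+\lambda_0}\le\tau G(\tau)\,\frac{t_z}{2\sqrt{\lambda_0}}\le k.$$

In the remaining cases $t<y<\tau$. Put $\eta=y/\tau\in(0,1)$. Since $y-t=\lambda_0(\tau-y)/\tau^2$,

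$$y(y-t)=\lambda_0\,\eta(1-\eta)\le\lambda_0/4. \tag{7}$$

*Case 2: $t<\tau$ and $z\ge1$.* If $t\ge y/2$, then $yG(t)\le2tG(t)\le2k$. Otherwise (7) gives $y^2<2y(y-t)\le\lambda_0/2\le z^2$. Then $G(y)\ge1/2$, so $yG(t)\le2yG(y)\le2k$.

*Case 3: $t<\tau$ and $z<1$.* The function $G$ is $0.4$-Lipschitz, so (7) gives

$$yG(t)\le k+0.4\,\lambda_0\,\eta(1-\eta).$$

I use the fact that $\Phi(-0.4)>1/3$. If $\tau\ge z+0.4$, then $k>(z+0.4)/3\ge0.1\lambda_0$, and the claim follows.

Suppose instead that $\tau<z+0.4$, so that $k\ge\tau G(\tau)>\tau/3$. If $\eta\le2G(\tau)$, then $yG(t)\le\eta\tau\le2k$. Otherwise $0<1-\eta<1-2G(\tau)$. This implies $\tau>z$ and $1-\eta<0.8(\tau-z)$. Since $z^2(\tau-z)\le z$,

$$0.4\,\lambda_0\,\eta(1-\eta)\le0.32\,(1+z^2)(\tau-z)\le0.32\,\tau<k.$$

This proves $C(z)\le2$.

Finally, let $z=0$ and fix $t$. As $\tau\downarrow0$, we have $y/\tau\to1$ and $k(\tau)/\tau\to1/2$. Thus $C(0)\ge2G(t)$ for every $t$. Letting $t\to-\infty$ gives $C(0)=2$. ∎
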